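# Smooth initial data need not determine a continuous viscosity solution in infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove two results on the Cauchy problem for $u_t+H(D_xu)=0$, where $H$ is Lipschitz and continuous viscosity solutions are defined through the Fréchet subdifferential. First, on every infinite-dimensional Banach space there are such an $H$ and a bounded $C^\infty$ initial datum admitting a continuum of bounded solutions. They coincide and are locally Lipschitz until a prescribed positive time, and then they separate. On $\ell_2$ the Hamiltonian is explicit. Thus uniform continuity cannot be replaced by continuity in the Crandall–Lions uniqueness theory. Second, on Asplund spaces we obtain exact uniqueness criteria. In particular, uniqueness holds for all Lipschitz $H$ if and only if the space is finite-dimensional, and for all convex Lipschitz $H$ if and only if it is reflexive.

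*2020 Mathematics Subject Classification:* 49L25, 49J52, 35A02, 46B10.

*Key words:* Fréchet subdifferential, Hamilton–Jacobi equation, viscosity solution, nonuniqueness, reflexivity.

## 1. Preliminaries

Throughout, $X$ is a real Banach space, regarded as a subspace of $X^{**}$. Products carry the sum norm, and $Q=[0,\infty)\times X$. Sequences in $\ell_\infty$ are compared coordinatewise, and $\mathbf 1=(1,1,\dots)$.

If $N$ is a seminorm on $X^*$, a function $H:X^*\to\mathbb R$ is *$N$-Lipschitz* when $|H(p)-H(q)|\le CN(p-q)$ for some constant $C$. For a nonempty bounded set $K\subset X$ we put $N_K(p)=\sup_{x\in K}|\langle p,x\rangle|$.

**Definition 1.1.** Let $f$ be an extended-real-valued function, finite at $\xi$. Its *Fréchet subdifferential* $\partial^Ff(\xi)$ consists of the continuous linear functionals $\xi^*$ such that
$$f(\xi+h)\ge f(\xi)+\langle \xi^*,h\rangle-o(\|h\|).$$
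Its *superdifferential* is $\partial^+f(\xi)=-\partial^F(-f)(\xi)$.

For a Lipschitz function $H:X^*\to\mathbb R$ we consider the equation
$$u_t+H(D_xu)=0\quad\text{in }(0,\infty)\times X. \tag{HJ}$$

**Definition 1.2.** A *supersolution* of (HJ) is a continuous function $u:Q\to\mathbb R$ such that $\alpha+H(p)\ge0$ whenever $t>0$ and $(\alpha,p)\in\partial^Fu(t,x)$. A *subsolution* is a continuous function such that $\alpha+H(p)\le0$ whenever $t>0$ and $(\alpha,p)\in\partial^+u(t,x)$. A *solution* is a function with both properties, and its *datum* is $u(0,\cdot)$.

Such a solution is also a viscosity solution for any class of Fréchet differentiable test functions.

We shall use the following known facts. See [16] for (A1), [13] and [16, Theorem 2.33] for (A2), [9] for (A3)–(A5), and [15] for (A6).

**(A1)** (Ekeland) Let $\Phi$ be lower semicontinuous (lsc) and bounded below on a complete metric space, let $\Phi(\xi_1)<\infty$ and $\eta>0$. There is a point $\xi$ which minimizes $\Phi+\eta\, d(\cdot,\xi)$ and satisfies $\Phi(\xi)+\eta\, d(\xi,\xi_1)\le\Phi(\xi_1)$.

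**(A2)** (Fuzzy sum rule) On an Asplund space, let $f_1$ be lsc near $\xi$, let $f_2$ be Lipschitz near $\xi$, and let $\xi^*\in\partial^F(f_1+f_2)(\xi)$. For every $\eta>0$ there are $\xi_i$ and $\xi_i^*\in\partial^Ff_i(\xi_i)$ with
$$\|\xi_i-\xi\|<\eta,\qquad |f_i(\xi_i)-f_i(\xi)|<\eta,\qquad \|\xi_1^*+\xi_2^*-\xi^*\|<\eta .$$
Finite products of Asplund spaces are Asplund.

**(A3)** Every bounded sequence in the dual of an Asplund space has a weak* convergent subsequence.

**(A4)** (Josefson–Nissenzweig) If $\dim X=\infty$, the unit sphere of $X^*$ contains a weak* null sequence.

**(A5)** (Bessaga–Pełczyński) In a Banach space, a weakly null sequence with norms bounded away from zero has a basic subsequence. This subsequence admits a bounded sequence of biorthogonal functionals.

**(A6)** (Helly) If $w\in X^{**}$ and $\Lambda\subset X^*$ is finite, some $h\in X$ with $\|h\|\le\|w\|+1$ agrees with $w$ on $\Lambda$.

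Durea [11] applied the Fréchet calculus to an optimality condition and to metric regularity, in the second case with no continuity assumption on the map. He used a form of (A2), together with a sum rule that needs no Lipschitz summand but is accurate only in the weak* topology.

The same calculus has a third standard application, the uniqueness of viscosity solutions [4, 7]. On $\mathbb R^n$, continuous solutions of (HJ) are determined by their data, by finite speed of propagation [5]. The infinite-dimensional theory of Crandall and Lions [6] assumes uniform continuity. We ask whether this assumption can also be removed.

Section 2 shows that it cannot, in any infinite-dimensional Banach space, even for bounded solutions with a $C^\infty$ datum. On $\ell_2$, with coordinates $p_0$ and $p_{k,j}$ $(k,j\ge1)$, one may take
$$H(p)=\sum_{k=1}^\infty2^{-k}\Big(\sup_jp_{k,j}+\inf_jp_{k,j}\Big). \tag{1}$$
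Section 3 shows that, on Asplund spaces, the construction is matched by three uniqueness theorems. Together they give necessary and sufficient conditions.

## 2. Application to the Cauchy problem

The construction has two steps. We first build a large algebra of locally Lipschitz solutions, containing a sequence that decreases to a nonconstant function $\theta(t)$ of time alone. We then combine this sequence in a lacunary series $u$. The function $u-\theta$ agrees with elements of the algebra on a dense family of parallel hyperplanes, and $u+\theta$ does so on another such family. This forces both to be solutions.

**Definition 2.1.** A *frame* on $X$ consists of:

- a nonzero $s\in X^*$ and an element $z\in X^{**}$;
- convex sets $M_k\subset X^{**}$, $k\ge1$, with $0\in M_k$ and $\sum_k\sup_{m\in M_k}\|m\|<\infty$;
- for each $k$, a weak* null sequence $(y^*_{k,j})_j$ in $X^*$.

Writing $J_kw=(\langle w,y^*_{k,j}\rangle)_j\in\ell_\infty$ for $w\in X^{**}$, we require the following for every $k$.

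**(F1)** The element $z$ and all elements of $M_k$ vanish at $s$, and $J_k$ vanishes on $M_l$ for $l\ne k$.

**(F2)** For all $m\in M_k$ we have $J_kz\ge0$, $J_km\ge0$ and $J_k(z+m)\le\mathbf 1$.

**(F3)** For each $j$ there is $m\in M_k$ such that the $j$th coordinate of $J_k(z+m)$ is $1$.

The *Hamiltonian of the frame* is
$$H(p)=\langle z,p\rangle+\sum_k\Big(\sup_{m\in M_k}\langle m,p\rangle+\inf_{m\in M_k}\langle m,p\rangle\Big). \tag{2}$$

The operators $J_k$ are bounded and map $X$ into $c_0$. The function (2) is Lipschitz and odd. Hence $u$ is a subsolution exactly when $-u$ is a supersolution.

**Proposition 2.1.** *Let $(x_n^*)$ be a weak\* null sequence in $X^*$.*

*(i) If $z\in X^{**}$ and $\langle z,x_n^*\rangle\not\to0$, then the linear function $H=z$ is the Hamiltonian of a frame.*

*(ii) If $N$ is a continuous seminorm on $X^*$ and $N(x_n^*)\not\to0$, then there is a frame with an $N$-Lipschitz Hamiltonian.*

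*In particular, every infinite-dimensional Banach space has a frame. The function (1) is the Hamiltonian of a frame on $\ell_2$.*

*Proof.* (i) After passing to a subsequence and rescaling by bounded factors, we may assume $\langle z,x_j^*\rangle=1$ for all $j$. Take $y^*_{k,j}=x_j^*$, $M_k=\{0\}$, and any nonzero $s\in\ker z$.

(ii) We may assume $\inf_nN(x_n^*)>0$. Let $Y$ be the completion of $X^*/\ker N$ under $N$. Elements of $Y^*$ define $N$-Lipschitz elements of $X^{**}$. If $(x_n^*)$ is not weakly null in $Y$, part (i) applies.

Otherwise (A5) gives a subsequence with a bounded biorthogonal sequence in $Y^*$. Relabel the subsequence as $e_0^*,e^*_{k,j}$ and the biorthogonal sequence as $e_0,e_{k,j}$. Put
$$s=e_0^*,\qquad z=0,\qquad y^*_{k,j}=2^ke^*_{k,j},\qquad M_k=2^{-k}\operatorname{conv}\{0,e_{k,1},e_{k,2},\dots\}.$$
Biorthogonality gives (F1)–(F3), and (2) is $N$-Lipschitz.

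By (A4), part (ii) applies to the dual norm whenever $\dim X=\infty$. The last formulas, applied to the unit vectors of $\ell_2$, give (1). □

For the rest of this section we fix a frame, its Hamiltonian $H$, and a dense sequence $(T_k)$ in $(0,\infty)$. We also fix a nondecreasing $C^\infty$ function $\chi:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. We set $\chi(\infty)=1$.

**Lemma 2.1.** *There is a function $\Gamma:\ell_\infty\to[0,\infty]$ with the following properties.*

*(i) $\Gamma=\sup_j\Gamma_j$, where $\Gamma_j$ is a $C^\infty$ function of the first $j$ coordinates, nondecreasing in each of them.*

*(ii) The restriction of $\Gamma$ to $c_0$ is finite and $C^\infty$.*

*(iii) If $\bar y\in\ell_\infty$ and $\limsup_j\bar y_j<1$, then $\Gamma$ is bounded and Lipschitz on $\{y:y\le\bar y\}$.*

*(iv) If $y^{(j)}\in\ell_\infty$ and $\liminf_jy^{(j)}_j\ge1$, then $\Gamma(y^{(j)})\to\infty$.*

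*Proof.* Let $\beta:(-\infty,1)\to[0,\infty)$ be $C^\infty$ and nondecreasing, vanish on $(-\infty,1/2]$, and tend to $\infty$ at $1$. Choose nondecreasing $C^\infty$ functions $\beta_j$ on $\mathbb R$ that agree with $\beta$ on $(-\infty,1-2^{-j}]$. Put $\varphi(r)=\int_0^r\chi$ and define
$$\Gamma_0=0,\qquad \Gamma_j(y)=\Gamma_{j-1}(y)+\varphi\big(\beta_j(y_j)-\Gamma_{j-1}(y)\big),\qquad\Gamma=\sup_j\Gamma_j .$$

The partial derivatives of $(a,b)\mapsto a+\varphi(b-a)$ are nonnegative and have sum $1$. This gives (i) and
$$|\Gamma_j(y)-\Gamma_j(y')|\le\max_{i\le j}|\beta_i(y_i)-\beta_i(y_i')|. \tag{3}$$
Since $\max(0,r-1)\le\varphi(r)\le\max(0,r)$, the sequence $\Gamma_j$ is nondecreasing and
$$\sup_j\beta_j(y_j)-1\le\Gamma(y)\le\sup_j\beta_j(y_j). \tag{4}$$

If $y_j\le1/2$, then $\Gamma_j(y)=\Gamma_{j-1}(y)$. So near each point of $c_0$ the function $\Gamma$ coincides with a single $\Gamma_j$, which proves (ii).

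Under the hypothesis of (iii), $\beta_j$ and $\beta_j'$ are bounded on $(-\infty,\bar y_j]$, uniformly in $j$. Thus (iii) follows from (3) and (4).

Finally, (iv) follows from (4) and the inequality $\beta_j(r)\ge\beta(\min(r,1-2^{-j}))$. □

For $(t,x)\in Q$ define
$$b_k(t,x)=\sup_{m\in M_k}\Gamma\Big(T_k^{-1}J_k\big(t(z+m)-x\big)\Big). \tag{5}$$
Let $\mathcal A$ be the algebra of functions on $Q$ generated by the constants and the functions $\chi(b_k-n)$, $k,n\ge1$. The next lemma says that $b_k$ blows up at all points of $X$ at the same time.

**Lemma 2.2.** *The function $b_k$ is lsc on $Q$. It is finite and locally Lipschitz for $t<T_k$, and it equals $\infty$ for $t\ge T_k$. Every $U\in\mathcal A$ is locally Lipschitz on $Q$, and $U(0,\cdot)$ is $C^\infty$.*

*Proof.* By Lemma 2.1(i), $b_k$ is a supremum of continuous functions.

Let $t_0<t'<T_k$. For $(t,x)$ near $(t_0,x_0)$, condition (F2) shows that all arguments of $\Gamma$ in (5) lie below
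$$\bar y=T_k^{-1}(t'\mathbf 1-J_kx_0).$$
The limit of this sequence is $t'/T_k<1$. The arguments are Lipschitz in $(t,x)$, uniformly in $m$. By Lemma 2.1(iii), $b_k$ is bounded and Lipschitz near $(t_0,x_0)$.

Let $t\ge T_k$. By (F3), the $j$th coordinate of the argument can be made equal to $(t-(J_kx)_j)/T_k$, and this tends to $t/T_k\ge1$. Lemma 2.1(iv) gives $b_k(t,x)=\infty$. By lower semicontinuity, $\chi(b_k-n)$ is identically $1$ near such a point.

Hence the generators of $\mathcal A$ are locally Lipschitz. Their restrictions to $t=0$ are $C^\infty$ by Lemma 2.1(ii). □

The following lemma replaces directions in $X^{**}$ by directions in $X$. For reflexive $X$ one simply takes $h=w$.

**Lemma 2.3.** *Let $w\in X^{**}$, let $\Lambda\subset X^*$ be finite, and let $(y_j^*)$ be weak\* null with $\langle w,y_j^*\rangle\ge0$ for all $j$. For every $\eta>0$ there is $h\in X$ such that $\|h\|\le\|w\|+1$, $h$ agrees with $w$ on $\Lambda$, and*
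$$\langle y_j^*,h\rangle\le\langle w,y_j^*\rangle+\eta\quad\text{for all }j.$$

*Proof.* Using (A6), choose inductively integers $0=n_0<n_1<\cdots$ and vectors $h_i$ of norm at most $\|w\|+1$ such that:

- $h_i$ agrees with $w$ on $\Lambda\cup\{y_j^*:j\le n_{i-1}\}$;
- $\langle y_j^*,h_i\rangle\le\eta/2$ for $j>n_i$.

For each $j$, the inequality $\langle y_j^*,h_i\rangle\le\langle w,y_j^*\rangle+\eta/2$ fails for at most one $i$. The sequence $(y_j^*)$ is bounded, so $h=(h_1+\dots+h_l)/l$ has the required properties when $l$ is large. □

**Proposition 2.2.** *Let $U:Q\to\mathbb R$ be continuous. Suppose that, for every $c$ in a dense set $\mathcal C\subset\mathbb R$, the function $U$ agrees with some element of $\mathcal A$ on*
$$Q_c=\{(t,x)\in Q:s(x)=c\}.$$
*Then $V(t,x)=U(t,x)+g(t)$ is a supersolution of (HJ) for every continuous nondecreasing function $g$.*

*Proof.* Let $(\alpha,p)\in\partial^FV(\xi_0)$, where $\xi_0=(t_0,x_0)$ and $t_0>0$. Fix $\varepsilon>0$.

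*Step 1: passage to a hyperplane.* There is $r\in(0,t_0)$ such that
$$G(\xi):=V(\xi)-V(\xi_0)-\langle(\alpha,p),\xi-\xi_0\rangle+\varepsilon\|\xi-\xi_0\|\ge0$$
on the closed ball $D$ with centre $\xi_0$ and radius $r$. Since $G$ is continuous and $G(\xi_0)=0$, there are $c\in\mathcal C$ and $\xi_1\in Q_c$ with $\|\xi_1-\xi_0\|<r/2$ and $G(\xi_1)<\varepsilon r/2$.

Apply (A1) to $G$ on $D\cap Q_c$, with $\eta=\varepsilon$. The resulting point $\xi=(t,x)\in Q_c$ is within $r/2$ of $\xi_1$, so it is interior to $D$. It satisfies
$$V(\xi')-V(\xi)\ge\langle(\alpha,p),\xi'-\xi\rangle-2\varepsilon\|\xi'-\xi\|\qquad(\xi'\in D\cap Q_c). \tag{6}$$

Each generator $\chi(b_k-n)$ with $T_k\le t$ is constant near $\xi$. So on a neighbourhood of $\xi$ in $Q_c$ we have $U=F((b_k)_{k\in I})$, where $I$ is finite, $T_k>t$ for $k\in I$, and $F$ is $C^\infty$. Let $\lambda_k$ be the partial derivatives of $F$ at $(b_k(\xi))_{k\in I}$.

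*Step 2: choice of a direction.* Choose $m_k'\in M_k$, $k\ge1$, with
$$\sum_k\langle m_k',p\rangle\le\sum_k\inf_{m\in M_k}\langle m,p\rangle+\varepsilon .$$
Let $\tau>0$ be small. For $k\in I$ with $\lambda_k<0$, choose $m_k\in M_k$ and an index $j_k$ such that
$$\Gamma_{j_k}\Big(T_k^{-1}J_k\big(t(z+m_k)-x\big)\Big)\ge b_k(\xi)-\tau^2. \tag{7}$$
For all other $k$ put $m_k=0$. Set
$$w=z+\sum_k(m_k+m_k').$$
Then $\|w\|+1\le R$, where $R$ depends only on the frame. By (2), (F1) and (F2),
$$\langle w,p\rangle\le H(p)+\varepsilon,\qquad\langle w,s\rangle=0,\qquad J_kw=J_k(z+m_k+m_k')\ge0 .$$

Merge the finitely many sequences $(y^*_{k,j})_j$, $k\in I$, into one and apply Lemma 2.3. We obtain $h\in X$ with $\|h\|\le R$ such that:

- $s(h)=0$ and $\langle p,h\rangle=\langle w,p\rangle$;
- $J_kh\le J_kw+\tau\mathbf 1$ for $k\in I$;
- $J_kh$ and $J_kw$ have the same first $j_k$ coordinates whenever $\lambda_k<0$.

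For small $\tau$, the point $\xi_\tau=(t-\tau,x-\tau h)$ belongs to $D\cap Q_c$.

*Step 3: estimates at $\xi_\tau$.* Let $k\in I$ and $\lambda_k\ge0$, so that $m_k=0$. For $m\in M_k$, the point $\tilde m=((t-\tau)m+\tau m_k')/t$ belongs to $M_k$, and
$$J_k\big((t-\tau)(z+m)-x+\tau h\big)\le J_k\big(t(z+\tilde m)-x\big)+\tau^2\mathbf 1 .$$
By Lemma 2.1(i) and (iii), $b_k(\xi_\tau)\le b_k(\xi)+C\tau^2$, with $C$ independent of $\tau$.

Now let $\lambda_k<0$. Since $J_km_k'\ge0$, in the first $j_k$ coordinates we have
$$J_k\big((t-\tau)(z+m_k)-x+\tau h\big)\ge J_k\big(t(z+m_k)-x\big).$$
Together with (7), this gives $b_k(\xi_\tau)\ge b_k(\xi)-\tau^2$.

In both cases $\lambda_k(b_k(\xi_\tau)-b_k(\xi))\le O(\tau^2)$. By Lemma 2.2 we also have $|b_k(\xi_\tau)-b_k(\xi)|=O(\tau)$. Taylor's formula for $F$ and the monotonicity of $g$ therefore yield
$$V(\xi_\tau)-V(\xi)\le O(\tau^2).$$
On the other hand, (6) gives
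$$V(\xi_\tau)-V(\xi)\ge-\tau\big(\alpha+H(p)+\varepsilon+2\varepsilon(1+R)\big).$$
Divide by $\tau$, let $\tau\to0$, and then let $\varepsilon\to0$. We obtain $\alpha+H(p)\ge0$. □

We can now prove the main result.

**Theorem 2.1.** *Let $X$ be an infinite-dimensional Banach space and let $H$ be the Hamiltonian of a frame on $X$, for instance (1) on $\ell_2$. Let $\mu$ be a nonatomic Borel probability measure with compact support $S\subset(0,\infty)$, and put $\theta(t)=\mu([0,t])$. There is a continuous function $u:Q\to\mathbb R$ such that:*

*(i) $u_0=u(0,\cdot)$ is $C^\infty$;*

*(ii) $|u(t,x)|\le1-\theta(t)$ on $Q$;*

*(iii) $u$ is locally Lipschitz on $([0,\infty)\setminus S)\times X$;*

*(iv) $u(t,x)+g(t)$ is a solution of (HJ), with datum $u_0$ and values in $[-1,1]$, for every function $g$ satisfying*
$$g(0)=0,\qquad|g(t)-g(t')|\le|\theta(t)-\theta(t')|\quad(t,t'\ge0).$$

*In particular, the solutions $u+c\theta$, $c\in[-1,1]$, all coincide for $t\le\min S$, while $u+c\theta$ is identically $c$ for $t\ge\max S$.*

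*Proof.* For $r>0$ and $n\ge1$ define functions on $Q$ by
$$P_{n,r}=\prod_{k\le n,\ T_k<r}\chi(b_k-n),\qquad\sigma_n=\int P_{n,r}\,d\mu(r),$$
where an empty product equals $1$. For fixed $n$ only finitely many different products occur, so $\sigma_n\in\mathcal A$. Also $1\ge\sigma_1\ge\sigma_2\ge\cdots$.

Fix $(t,x)$. If $r\le t$, Lemma 2.2 gives $P_{n,r}(t,x)=1$ for all $n$. If $r>t$, some $T_k$ lies in $(t,r)$. Then $b_k(t,x)<\infty$, so $P_{n,r}(t,x)=0$ for large $n$. Consequently
$$\sigma_n(t,x)\downarrow\theta(t). \tag{8}$$

Define
$$u(t,x)=\sum_{n=1}^\infty\big(\sigma_n(t,x)-\sigma_{n+1}(t,x)\big)\sin\big(5^ns(x)\big). \tag{9}$$
The terms with $n\ge l$ have total absolute value at most $\sigma_l-\theta$. Taking $l=1$ gives (ii).

The function $\sigma_l-\theta$ is continuous, because $\mu$ has no atoms. By (8), given a point and $\varepsilon>0$, there is $l$ such that $\sigma_l-\theta<\varepsilon$ on a neighbourhood of that point. Hence $u$ is continuous.

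Let $t_0\notin S$ and $x_0\in X$. Choose $\delta>0$ and $k$ such that $T_k>t_0$ and $[t_0-\delta,T_k]$ misses $S$. On a neighbourhood of $(t_0,x_0)$, the function $b_k$ is bounded by an integer $n_0\ge k$. There, for $n\ge n_0$, we have $P_{n,r}=0$ when $r>T_k$ and $P_{n,r}=1$ when $r\le t$. So $\sigma_n=\theta$ near $(t_0,x_0)$ for all $n\ge n_0$, and (9) is a finite sum there. Since $0\notin S$, Lemma 2.2 gives (i) and (iii).

It remains to prove (iv). The sets
$$\mathcal C_\pm=\Big\{\frac{(4i\pm1)\pi}{2\cdot5^l}:i\in\mathbb Z,\ l\ge1\Big\}$$
are dense in $\mathbb R$. Since $5\equiv1\pmod4$, for $c\in\mathcal C_\pm$ there is $l$ such that $\sin(5^nc)=\pm1$ for all $n\ge l$. By (8) and (9),
$$u\pm\theta=\sum_{n<l}(\sigma_n-\sigma_{n+1})\sin(5^nc)\pm\sigma_l\quad\text{on }Q_c.$$
The right-hand side belongs to $\mathcal A$. Thus Proposition 2.2 applies to $U=u-\theta$ with $\mathcal C_-$, and to $U=-u-\theta$ with $\mathcal C_+$.

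For $g$ as in (iv), both $\theta+g$ and $\theta-g$ are continuous and nondecreasing. Therefore
$$u+g=(u-\theta)+(\theta+g)\qquad\text{and}\qquad-(u+g)=(-u-\theta)+(\theta-g)$$
are supersolutions. Since $H$ is odd, $u+g$ is a solution. It takes values in $[-1,1]$ by (ii) and $|g|\le\theta$. □

The solutions issuing from one datum need not differ only by functions of time.

**Corollary 2.1.** *In Theorem 2.1, let $\mu$ be Lebesgue measure on $[1,2]$, and let $L$ be a Lipschitz constant of $H$. Let $\phi\in C^1(X)$ satisfy $\sup|\phi|+L\sup\|\phi'\|<1$. Then there is a bounded continuous function $v$ on $[0,2]\times X$ which solves (HJ) for $0<t<2$ and satisfies $v(0,\cdot)=u_0$ and $v(2,\cdot)=\phi$.*

*Proof.* Both $u-\theta$ and $u+\theta$ are solutions, and $\theta'=1$ on $(1,2)$. Hence, for $1<t<2$,
$$\alpha+H(p)\ge1\ \text{ on }\partial^Fu(t,x),\qquad\alpha+H(p)\le-1\ \text{ on }\partial^+u(t,x). \tag{10}$$
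Choose a $C^1$ function $\lambda:[0,2]\to[0,1]$ which vanishes on $[0,1]$ and satisfies $\lambda(2)=1$ and
$$\sup|\lambda'|\,\sup|\phi|+L\sup\|\phi'\|\le1.$$
Put $v=u+\lambda(t)\phi(x)$. For $t\le1$ the added term has zero derivative. For $1<t<2$ it changes $\alpha+H(p)$ by at most $1$. So $v$ solves (HJ) for $0<t<2$, and $v(2,\cdot)=\phi$ because $u(2,\cdot)=0$. □

**Remark 2.1.** The Hamiltonian (1) does not involve $p_0$, so the coordinate $s(x)$ is only a parameter in the equation. Proposition 2.2 passes from information at fixed values of the parameter to the full subdifferential. The opposite passage, to the partial subdifferential used in [11, Section 3], requires a sum rule for a continuous function and the indicator of a hyperplane. The weak* rule [11, (P4)] applies to such a sum, but $H$ is not weak* continuous. Vanderwerff and Zhu [18] and Deville and Ivanov [8] showed that the norm version of the rule can fail for lsc functions.

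**Remark 2.2.** Several ingredients have precedents. Continuous functions that are unbounded on a ball are built from weak* null sequences in [3]. Escape to higher and higher coordinates is the mechanism of Dieudonné's counterexample to Peano's theorem [10]. The algebra $\mathcal A$ is suggested by the invariance of level set equations under relabelling [12].

We know of no earlier example of nonuniqueness for (HJ) with a Lipschitz $H$, a smooth bounded datum and bounded continuous solutions. In finite dimensions, nonuniqueness is known for discontinuous solutions of front propagation equations [1]. Tran and Yu [17] recently constructed, in dimension four, a continuous function which solves $H(Du)=c$ for a whole interval of constants $c$, with $H$ smooth and bounded. The inequalities (10) show a similar effect for a Lipschitz Hamiltonian, and here it develops in finite time from a smooth datum.

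## 3. Application to uniqueness criteria

In this section $X$ is an Asplund space, and $H:X^*\to\mathbb R$ is any function with Lipschitz constant $L$. We prove three comparison results, with no growth restrictions, and then show that Theorem 2.1 supplies their converses.

The comparison arguments adapt standard ones. Lemma 3.1 combines Ekeland's principle with the sum rule, as in [11, Section 3]. Case (b) of Theorem 3.1 uses decoupling under compactness [4, 14]. Case (c) uses the Hopf–Lax formula; for the special role of convex Hamiltonians, see [2].

We shall consider the condition
$$\alpha\le L\|p\|\quad\text{for all }(\alpha,p)\in\partial^+w(t,x). \tag{11}$$

**Lemma 3.1.** *Let $0<T<\infty$, and let $w:[0,T)\times X\to[-\infty,\infty)$ be upper semicontinuous with $w(0,\cdot)\le0$. If (11) holds whenever $0<t<T$ and $w(t,x)$ is finite, then $w\le0$.*

*Proof.* Put $W=\tanh w$, where $\tanh(-\infty)=-1$. If $w$ is positive somewhere, then for some $\kappa>0$ the function
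$$\Phi(t,x)=\frac{\kappa}{T-t}-W(t,x)$$
takes a negative value. Extended by $\infty$ outside $[0,T)\times X$, it is lsc and bounded below.

For $\eta>0$, (A1) gives a point $\xi$ with $\Phi(\xi)<0$ which minimizes $\Phi+\eta\|\cdot-\xi\|$. Then $W(\xi)>0$, so the time coordinate of $\xi$ lies in $(0,T)$. By (A2), there are a nearby point $\xi'$ with $W(\xi')>0$ and an element $(\alpha,p)\in\partial^+W(\xi')$ such that
$$\|p\|\le2\eta,\qquad\alpha\ge\kappa/T^2-2\eta.$$
A positive multiple of $(\alpha,p)$ belongs to $\partial^+w(\xi')$. For small $\eta$ this contradicts (11). □

**Lemma 3.2.** *Let $u$ and $v$ be continuous on an open set $\Omega\subset(0,\infty)\times X$, where they satisfy the subsolution and supersolution inequalities, respectively. If one of them is locally Lipschitz, then $w=u-v$ satisfies (11) on $\Omega$.*

*Proof.* By (A2), every supergradient of $w$ is a norm limit of differences $(\alpha_1,p_1)-(\alpha_2,p_2)$ between supergradients of $u$ and subgradients of $v$. Each such difference satisfies
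$$\alpha_1-\alpha_2\le H(p_2)-H(p_1)\le L\|p_1-p_2\|.\qquad\square$$

**Theorem 3.1.** *Let $X$ be Asplund and $H$ Lipschitz. Let $u$ be a subsolution and $v$ a supersolution of (HJ), with $u(0,\cdot)\le v(0,\cdot)$. Then $u\le v$ in each of the following cases:*

*(a) one of $u,v$ is locally Lipschitz on $((0,\infty)\setminus E)\times X$, where $E\subset[0,\infty)$ is closed and at most countable;*

*(b) $H$ is $N_K$-Lipschitz for a compact set $K\subset X$;*

*(c) $H$ is convex and weak\* lsc.*

*Proof.* **(a)** Put $w=u-v$. Call a time $t>0$ *bad* if (11) fails at some point $(t,x)$. By Lemma 3.1, it suffices to show that there are no bad times.

By Lemma 3.2, the closure of the set of bad times in $(0,\infty)$ lies in $E$. If this closure is nonempty, Baire's theorem gives an isolated point $t_0$ of it, and $t_0$ is then bad.

Let $(\alpha,p)\in\partial^+w(\xi_0)$, where $\xi_0=(t_0,x_0)$, and let $\eta>0$. Choose $r\in(0,t_0)$ so that $[t_0-r,t_0)$ contains no bad time and
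$$G(\xi):=w(\xi_0)+\langle(\alpha,p),\xi-\xi_0\rangle+\eta\|\xi-\xi_0\|-w(\xi)\ge0$$
for $\|\xi-\xi_0\|\le r$. By continuity, there are $\xi_1=(t_1,x_0)$ with $t_0-r/2<t_1<t_0$, and $\kappa>0$, such that $G(\xi_1)+\kappa/(t_0-t_1)<\eta r/2$.

Apply (A1) on this ball to $G+\kappa/(t_0-t)$, taken to be $\infty$ for $t\ge t_0$. The resulting point is interior to the ball. By (A2), there is a supergradient $(\alpha',p')$ of $w$, at a time in $(t_0-r,t_0)$, with
$$\|p'-p\|\le3\eta,\qquad\alpha'\ge\alpha-3\eta.$$
Thus $\alpha\le L\|p\|+3\eta(1+L)$. Letting $\eta\to0$ shows that $t_0$ is not bad, a contradiction.

**(b)** Enlarging $K$, we may assume that it is compact, convex and symmetric, and that $|H(p)-H(q)|\le N_K(p-q)$. Let $\gamma:X\to[0,\infty]$ be its gauge.

Suppose that $u(t_0,x_0)>v(t_0,x_0)$, and fix $T>t_0$. Put
$$\psi(t,x)=\kappa t+\frac{\kappa}{T-t-\gamma(x-x_0)}$$
if $t\ge0$ and $t+\gamma(x-x_0)<T$, and put $\psi=\infty$ elsewhere. This function is convex and has compact sublevel sets. For small $\kappa>0$, the function $\Phi=v-u+\psi$ attains a negative minimum on $Q$ at a point $\bar\xi$, whose time coordinate is positive.

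If $t>0$, $d\in K$ and $\tau>0$ is small, then $\psi(t-\tau,x+\tau d)\le\psi(t,x)-\kappa\tau$. Hence every subgradient $(\alpha_3,p_3)$ of $\psi$ at a positive time satisfies
$$N_K(p_3)\le\alpha_3-\kappa. \tag{12}$$

Take a closed ball $D\subset(0,\infty)\times X$, centred at $\bar\xi$, on which $u$ and $v$ are bounded. For $\eta>0$, apply (A1) on $D^3$, starting from $(\bar\xi,\bar\xi,\bar\xi)$, to
$$-u(\xi_1)+v(\xi_2)+\psi(\xi_3)+\eta\|\xi_3-\bar\xi\|+n\|\xi_1-\xi_3\|+n\|\xi_2-\xi_3\|.$$
At the resulting points $(\xi_1^n,\xi_2^n,\xi_3^n)$ this function is at most $\Phi(\bar\xi)$. So $(\xi_3^n)$ stays in a compact set and $\|\xi_i^n-\xi_3^n\|\to0$. Every cluster point $\xi$ satisfies $\Phi(\xi)+\eta\|\xi-\bar\xi\|\le\Phi(\bar\xi)$, and therefore equals $\bar\xi$.

For large $n$ the three points are thus interior to $D$, and (A2) applies on $(\mathbb R\times X)^3$. The three components of any subgradient of the last two terms have sum zero. We obtain a supergradient $(\alpha_1,p_1)$ of $u$, a subgradient $(\alpha_2,p_2)$ of $v$ and a subgradient $(\alpha_3,p_3)$ of $\psi$, all at positive times, with
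$$\|(\alpha_1,p_1)-(\alpha_2,p_2)-(\alpha_3,p_3)\|\le7\eta .$$
With $C=\max_{d\in K}\|d\|$, inequality (12) gives
$$\alpha_3-7\eta\le\alpha_1-\alpha_2\le N_K(p_1-p_2)\le\alpha_3-\kappa+7C\eta .$$
This is impossible for small $\eta$.

**(c)** By Fenchel duality,
$$H(p)=\sup_{a\in A}\big(\langle p,a\rangle-\ell(a)\big),$$
where $A\subset X$ is nonempty, bounded and convex, and $\ell:A\to\mathbb R$ is convex and bounded below.

For $a\in A$, the function $u$ is a subsolution for the affine Hamiltonian $\langle p,a\rangle-\ell(a)$. The function $u(0,x-ta)+t\ell(a)$ is a solution for that Hamiltonian, since its derivative in the direction $(1,a)$ is $\ell(a)$. By (b),
$$u(t,x)\le u(0,x-ta)+t\ell(a). \tag{13}$$

Fix $T>0$, $x_0\in X$ and $c<u(T,x_0)$. Choose $\delta>0$ such that $u(T,x)\ge c$ whenever $\|x-x_0\|<\delta$. Let $\rho(y)=\|y\|/(\delta-\|y\|)$ for $\|y\|<\delta$, and let $\rho=\infty$ elsewhere. For $t<T$ define
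$$\psi(t,x)=c-\inf_{a\in A}\big\{(T-t)\ell(a)+\rho\big(x+(T-t)a-x_0\big)\big\}.$$
By (13), $\psi(0,\cdot)\le u(0,\cdot)\le v(0,\cdot)$.

The substitution $y=(T-t)a$ shows that $\psi$ is concave. It is finite exactly on the open set
$$\Omega=\{(t,x):t<T,\ \operatorname{dist}(x_0-x,(T-t)A)<\delta\}.$$
It is locally bounded there, hence locally Lipschitz. It tends to $-\infty$ at the boundary points of $\Omega$ with $t<T$, so it is upper semicontinuous for $t<T$.

The convexity of $\ell$ gives
$$\psi(t-\tau,x-\tau a)\ge\psi(t,x)-\tau\ell(a)\qquad(a\in A,\ \tau>0).$$
Hence every supergradient $(\alpha,p)$ of $\psi$ satisfies $\alpha+H(p)\le0$. Lemmas 3.2 and 3.1 yield $\psi\le v$ on $[0,T)\times X$. In particular, for a fixed $a\in A$,
$$v(t,x_0-(T-t)a)\ge c-(T-t)\ell(a).$$
Let $t\uparrow T$ and then $c\uparrow u(T,x_0)$. □

We say that $H$ has the *uniqueness property* if any two solutions of (HJ) with the same datum coincide. The following theorem is the main result of this section.

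**Theorem 3.2.** *Let $X$ be an Asplund space.*

*(i) Let $K\subset X$ be nonempty and bounded. Every $N_K$-Lipschitz Hamiltonian has the uniqueness property if and only if $K$ is relatively compact. In particular, every Lipschitz Hamiltonian has it if and only if $\dim X<\infty$.*

*(ii) Every convex Lipschitz Hamiltonian has the uniqueness property if and only if $X$ is reflexive. If $X$ is not reflexive, the property fails for a continuous linear Hamiltonian.*

*(iii) Let $\dim X=\infty$, and let $E\subset[0,\infty)$ be closed. Uniqueness holds, for every Lipschitz $H$, among the solutions that are locally Lipschitz on $((0,\infty)\setminus E)\times X$ if and only if $E$ is at most countable.*

*In each negative case, uniqueness fails for bounded solutions with a $C^\infty$ datum.*

*Proof.* (i) Sufficiency is Theorem 3.1(b).

If $K$ is not relatively compact, there is $\delta>0$ such that $K$ is not contained in the $\delta$-neighbourhood of any finite-dimensional subspace. Choose inductively $x_n\in K$ and unit functionals $x_n^*$ that vanish on $x_1,\dots,x_{n-1}$ and satisfy $\langle x_n^*,x_n\rangle\ge\delta$.

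By (A3), a subsequence of $(x_n^*)$ converges weak* to some $x^*$, and $x^*$ vanishes on every $x_n$. Along this subsequence, $x_n^*-x^*$ is weak* null and $N_K(x_n^*-x^*)\ge\delta$. Apply Proposition 2.1(ii) and Theorem 2.1. For the last assertion of (i), take $K$ to be the unit ball.

(ii) If $X$ is reflexive, every continuous convex function on $X^*$ is weak* lsc, and Theorem 3.1(c) applies.

Otherwise, by the Eberlein–Šmulian theorem, $X^*$ contains a bounded sequence with no weakly convergent subsequence. Using (A3) and subtracting a weak* limit, we obtain a weak* null sequence that is not weakly null. Apply Proposition 2.1(i) and Theorem 2.1.

(iii) Sufficiency is Theorem 3.1(a).

If $E$ is uncountable, then $E\cap(0,\infty)$ contains a Cantor set, which carries a nonatomic probability measure $\mu$. The solutions $u$ and $u+\theta$ of Theorem 2.1 are distinct and have the same datum. Both are locally Lipschitz at all times outside $E$, because $\theta$ is locally constant there. □

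**Remark 3.1.** On a Hilbert space, the smooth datum of Theorem 2.1 cannot also be uniformly continuous. Bounded Lipschitz data have Lipschitz solutions there [6], and they approximate every bounded uniformly continuous datum uniformly. Theorem 3.1(a) then gives uniqueness among all continuous solutions with such a datum.

Theorem 3.2 concerns classes of Hamiltonians, and it does not decide uniqueness for every individual nonconvex $H$. For example, we do not know whether $H(p_1,p_2)=\|p_1\|-\|p_2\|$ on $\ell_2\times\ell_2$ has the uniqueness property.

## References

[1] G. Barles, H. M. Soner, P. E. Souganidis. Front propagation and phase field theory. *SIAM J. Control Optim.* **31** (1993), 439–469.

[2] E. N. Barron, R. Jensen. Semicontinuous viscosity solutions for Hamilton–Jacobi equations with convex Hamiltonians. *Comm. Partial Differential Equations* **15** (1990), 1713–1742.

[3] J. Borwein, S. Fitzpatrick, J. Vanderwerff. Examples of convex functions and classifications of normed spaces. *J. Convex Anal.* **1** (1994), 61–73.

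[4] J. M. Borwein, Q. J. Zhu. Viscosity solutions and viscosity subderivatives in smooth Banach spaces with applications to metric regularity. *SIAM J. Control Optim.* **34** (1996), 1568–1591.

[5] M. G. Crandall, P.-L. Lions. Viscosity solutions of Hamilton–Jacobi equations. *Trans. Amer. Math. Soc.* **277** (1983), 1–42.

[6] M. G. Crandall, P.-L. Lions. Hamilton–Jacobi equations in infinite dimensions, I and II. *J. Funct. Anal.* **62** (1985), 379–396, and **65** (1986), 368–405.

[7] R. Deville, G. Godefroy, V. Zizler. A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions. *J. Funct. Anal.* **111** (1993), 197–212.

[8] R. Deville, M. Ivanov. Smooth variational principles with constraints. *Arch. Math.* **69** (1997), 418–426.

[9] J. Diestel. Sequences and Series in Banach Spaces. Springer, New York, 1984.

[10] J. Dieudonné. Deux exemples singuliers d'équations différentielles. *Acta Sci. Math. (Szeged)* **12** (1950), 38–40.

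[11] M. Durea. Applications of the Fréchet subdifferential. *Serdica Math. J.* **29** (2003), 301–314.

[12] L. C. Evans, J. Spruck. Motion of level sets by mean curvature I. *J. Differential Geom.* **33** (1991), 635–681.

[13] M. Fabian. Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. *Acta Univ. Carolin. Math. Phys.* **30** (1989), 51–56.

[14] M. Lassonde. Subdifferential stability and subdifferential sum rules. arXiv:1812.11464.

[15] R. E. Megginson. An Introduction to Banach Space Theory. Springer, New York, 1998.

[16] B. S. Mordukhovich. Variational Analysis and Generalized Differentiation I. Springer, Berlin, 2006.

[17] H. V. Tran, Y. Yu. Pathological viscosity solutions of Hamilton–Jacobi equations. arXiv:2610.05736.

[18] J. Vanderwerff, Q. J. Zhu. A limiting example for the local "fuzzy" sum rule in nonsmooth analysis. *Proc. Amer. Math. Soc.* **126** (1998), 2691–2697.
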